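\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}

\title{Kolmogorov-Arnold Networks and the Lorenz System:\\
A Short Proof of the Three-Channel Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the width-$3$ obstruction theorem of Slote, Fish, and Bollt for Kolmogorov-Arnold Networks (KANs): three squares of linear forms cannot span both Lorenz nonlinearities, $xy$ and $xz$. The proof exchanges two of the squares for $xy$ and $xz$ and then evaluates at three points. It needs no matrices, normal forms, or case distinctions. The same argument shows that $n$ products with a common factor require exactly $2n$ channels, even when the activations may be chosen freely. We also show that the three-channel hypothesis cannot be removed, by writing down a $[3,3,3,3]$ KAN with quadratic edges that equals the Lorenz vector field.
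\end{abstract}

\section*{Introduction}

The purpose of this note is to explain, as simply as possible, an obstacle to representing the Lorenz system~\cite{lorenz} by a Kolmogorov-Arnold Network (KAN)~\cite{liu}. A KAN is built from addition and functions of one variable, so it has to manufacture every product that occurs in a governing equation. Two squares suffice for one product:
\begin{equation}\label{eq:polar}
xy=\tfrac14(x+y)^2-\tfrac14(x-y)^2 .
\end{equation}
The Lorenz field contains two products, $xy$ and $xz$. Since they share a factor, one might hope that they can also share a square, so that three squares would do.

Slote, Fish, and Bollt~\cite{kandy} show that they cannot. This is the principal theorem supporting their KANDy architecture, in which products are supplied to the network as inputs. Their proof passes to symmetric matrices and applies rank-nullity to the map that extracts the diagonal. It then parametrizes the three linear forms up to signs and finishes by inspecting planes spanned by differences of sign vectors.

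\subsection*{Recent Work}

In Howard et al.~\cite{howard}, the Lorenz products are produced by multiplication nodes. In Slote and Fish~\cite{higher}, KANDy is extended to higher-order equations, with products again supplied as features.

As algebra, the obstruction is older than KANs. The forms $xy$ and $xz$ span a standard example of a singular pencil of conics~\cite{fms}, whose Kronecker normal form has one $1\times2$ block and one $2\times1$ block. The rank formula of Grigoriev, Ja'Ja', and Teichert shows that four rank-one matrices are needed to span it. Buczy\'nski and Landsberg~\cite{bl} present that formula as their Theorem~5.3 and prove a symmetric version. Carlini and Ventura~\cite{cv} study simultaneous decompositions of monomials by apolarity. Their formula for monomials with different supports requires exponents at least $2$ in the unshared variables, so it does not cover this pair.

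The shortest alternative proof we know is the routine determinant argument for singular pencils. Suppose $xy=\sum a_i\ell_i^2$ and $xz=\sum b_i\ell_i^2$, and let $V$ be the coefficient matrix of the three linear forms $\ell_i$. The matrix of $s\,xy+t\,xz$ is always singular, and its determinant is $(\det V)^2\prod_i(sa_i+tb_i)$. Thus either $\det V=0$ or $a_i=b_i=0$ for some $i$. Each case gives the matrices of $xy$ and $xz$ a common null vector, which is ruled out by computing their kernels.

Our use of the exchange lemma is in the spirit of the substitution method, due to Pan~\cite{pan} and described for tensors in Section~3 of Landsberg and Micha{\l}ek~\cite{lm}. We have not found the proof below in the literature, although an argument this short may be folklore.

\subsection*{Our Contribution}

We (i) prove the three-channel obstruction in full from the exchange lemma and one homogeneous linear equation (Theorem~\ref{thm:main}), (ii) extend the argument to any number of products and to arbitrary activations (Proposition~\ref{prop:ridge}), and (iii) show that the obstruction concerns the number of channels and does not follow from width alone (Proposition~\ref{prop:network}).

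For completeness, we also prove the two width-$1$ theorems of~\cite{kandy} (Theorems~\ref{thm:single} and~\ref{thm:deep}). There we only shorten the overlapping-interval idea of that paper. Representability in the form $h(u(x)+v(y))$ was studied by Arnold~\cite{arnold}, and as we recall it, the example $xy$ also goes back to him.

\section*{Mathematical Background}

We first fix the terminology for networks, the target vector field, and quadratic channels.

\subsection*{Kolmogorov-Arnold Networks}

A KAN layer from $\R^n$ to $\R^m$ is a map whose $j$th component is $\sum_{i=1}^n\psi_{ij}(x_i)$, where the edge functions $\psi_{ij}$ are continuous. A KAN with architecture $[n_0,\dots,n_L]$ is a composition of layers $\R^{n_0}\to\cdots\to\R^{n_L}$. Following~\cite{kandy}, we call it a \emph{monomial KAN} if all edge functions lie in $\spn\{1,t,\dots,t^N\}$ for some $N\ge2$.

\subsection*{Lorenz System}

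For real parameters $\sigma,\rho,\beta$, the Lorenz vector field is
\begin{equation}\label{eq:lorenz}
f(x,y,z)=\bigl(\sigma(y-x),\ \rho x-xz-y,\ xy-\beta z\bigr).
\end{equation}

\subsection*{Quadratic Channels}

A \emph{quadratic channel} is the square $\ell^2$ of a linear form $\ell(x,y,z)=ax+by+cz$. The quadratic nonlinearities of a polynomial map are \emph{generated by} $\ell_1^2,\ell_2^2,\ell_3^2$ if the homogeneous degree-two part of each component lies in the span of these channels. The forms $\ell_i$ may be dependent or zero. Polynomials that agree on a cube agree everywhere, so we may work on all of $\R^3$.

\section*{Methods}

Each impossibility proof below finds two states that the hidden features cannot distinguish but the target can. For the main theorem, the only tool is the Steinitz exchange lemma of elementary linear algebra: \emph{if $k$ linearly independent vectors lie in the span $S$ of a list of $m$ vectors, then $k\le m$, and $S$ is spanned by those $k$ vectors together with $m-k$ members of the list.} The list need not be independent.

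If three channels spanned $xy$ and $xz$, the exchange would leave only one channel. Both products vanish on the whole plane $x=0$, and that channel vanishes along some direction in this plane. All three channels would then be blind to that direction. Away from the plane, however, the products are not blind to it.

\section*{Results}

We summarize the results here. Formal statements and complete proofs are in the appendix.

\subsection*{Width One}

A single neuron cannot compute $xy$ on the closed unit square (Theorem~\ref{thm:single}). Hence a KAN whose first hidden layer has width $1$ cannot compute the third Lorenz component on the unit cube, whatever its depth (Theorem~\ref{thm:deep}).

\subsection*{Three Channels}

Three quadratic channels cannot span $xy$ and $xz$, so no monomial KAN whose quadratic nonlinearities come from three channels represents the Lorenz field (Theorem~\ref{thm:main}). Four channels suffice by~\eqref{eq:polar}. Replacing the squares by other functions of linear forms does not lower the number needed to span the products (Proposition~\ref{prop:ridge}).

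\subsection*{Width Three with a Fourth Channel}

A network of width $3$ can use more than three channels, because it can take squares in more than one layer. The first Lorenz component already requires the network to carry $y-x$, and squaring this in the last layer supplies the fourth channel. The result is an exact $[3,3,3,3]$ representation of~\eqref{eq:lorenz} (Proposition~\ref{prop:network}).

\section*{Discussion}

The proof of Theorem~\ref{thm:main} never expands a square or names a coefficient, and it treats dependent and independent channels alike. The sign, pencil, and determinant arguments all rest on the correspondence between squares and rank-one matrices. Ours uses only the fact that $\ell^2$ vanishes exactly where $\ell$ does, which is why it adapts so easily to other activations.

Two points in~\cite{kandy} need correction, although neither affects the truth of the three-channel theorem. First, the lemma on sign vectors is stated too broadly: the differences $(2,2,0)$ and $(2,-2,0)$ span a plane containing both $(1,0,0)$ and $(0,1,0)$. The application there needs only differences among three of the four sign vectors, and our proof bypasses the lemma.

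Second, the final theorem of~\cite{kandy} asserts that the quadratic parts of every hidden layer of a width-$3$ monomial KAN are spanned by at most three rank-one forms. Append an identity layer to the network of Proposition~\ref{prop:network}. Its third hidden layer then has quadratic parts $0$, $-xz$, and $xy$, so the assertion fails by Theorem~\ref{thm:main}. The conclusion that depth does not help at width $3$ is therefore valid only under the three-channel hypothesis. These remarks concern exact representation and have no bearing on the numerical results for KANDy.

\appendix
\section*{Proofs}

\begin{theorem}\label{thm:single}
There are no continuous $u,v:[0,1]\to\R$ and function $h:\R\to\R$ such that $xy=h(u(x)+v(y))$ throughout $[0,1]^2$.
\end{theorem}

\begin{proof}
Suppose they exist. Taking $y=1$ shows that $u$ is injective, so $J=u((0,1])$ is an interval of positive length. By continuity of $v$, the translates $J+v(y)$ and $J+v(0)$ meet for small $y>0$. But $h$ is positive on the first and zero on the second.
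\end{proof}

\begin{theorem}\label{thm:deep}
No KAN with architecture $[3,1,\dots,1,3]$ has a component equal to $xy-\beta z$ on $[0,1]^3$.
\end{theorem}

\begin{proof}
Every output is a function of the first hidden value $u(x)+v(y)+w(z)$. Setting $z=0$ would give a representation excluded by Theorem~\ref{thm:single}.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For any linear forms $\ell_1,\ell_2,\ell_3$ on $\R^3$, the space
$S=\spn\{\ell_1^2,\ell_2^2,\ell_3^2\}$
does not contain both $xy$ and $xz$. Hence a monomial KAN, with architecture $[3,3,3,3]$ or any other, whose quadratic nonlinearities are generated by three channels cannot output both $\rho x-xz-y$ and $xy-\beta z$.
\end{theorem}

\begin{proof}
Suppose $xy,xz\in S$. They are linearly independent, so the exchange lemma gives, after renumbering,
\[
S=\spn\{xy,\ xz,\ \ell_1^2\}.
\]
Choose $(s,t)\ne(0,0)$ with $\ell_1(0,s,t)=0$. The three displayed generators vanish at $(0,s,t)$, hence so does every $\ell_i^2$, and so does every $\ell_i$. By linearity $\ell_i(1,s,t)=\ell_i(1,0,0)$ for all $i$, so each member of $S$ takes the same value at $(1,s,t)$ as at $(1,0,0)$. For $xy$ and $xz$ this says $s=t=0$, a contradiction.

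The second assertion follows because the degree-two parts of the two outputs are $-xz$ and $xy$.
\end{proof}

\begin{proposition}\label{prop:ridge}
Let $\ell_1,\dots,\ell_m$ be linear forms in $(x,y_1,\dots,y_n)\in\R^{n+1}$, and let $g_1,\dots,g_m:\R\to\R$ be arbitrary functions. If $xy_1,\dots,xy_n$ lie in the space $S=\spn\{g_1\circ\ell_1,\dots,g_m\circ\ell_m\}$ of functions on $\R^{n+1}$, then $m\ge2n$. The bound is attained by the channels $(x\pm y_j)^2$.
\end{proposition}

\begin{proof}
Suppose $m<2n$. By the exchange lemma, $S$ is spanned by the $n$ products and $m-n<n$ of the functions $g_i\circ\ell_i$. The corresponding $m-n$ linear forms have a common zero $p=(0,s)$ with $s\in\R^n\setminus\{0\}$. All these generators are constant on the line $\R p$, hence so is every $g_i\circ\ell_i$. Thus, for each $i$, either $\ell_i(p)=0$ or $g_i$ is constant. It follows that every member of $S$ is invariant under translation by $p$. Comparing $xy_j$ at $(1,s)$ and $(1,0)$ gives $s_j=0$ for all $j$, a contradiction. The last assertion follows from~\eqref{eq:polar}.
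\end{proof}

\begin{proposition}\label{prop:network}
For all $\sigma,\rho,\beta$, there is a KAN with architecture $[3,3,3,3]$ and polynomial edge functions of degree at most $2$ that equals the Lorenz field~\eqref{eq:lorenz} on $\R^3$.
\end{proposition}

\begin{proof}
Let the first hidden layer be $(a,b,c)=(x+y,\ x+z,\ x-z)$, and let the second be
\begin{alignat*}{2}
p&=a-b-c &&=y-x,\\
q&=-a+\tfrac{\rho+1}{2}(b+c)-\tfrac14b^2+\tfrac14c^2 &&=\rho x-xz-y,\\
r&=\tfrac14a^2-\tfrac{\beta}{2}(b-c) &&=\tfrac14(x+y)^2-\beta z .
\end{alignat*}
Let the output be $(\sigma p,\ q,\ r-\tfrac14p^2)$. Every coordinate is a sum of univariate polynomials of degree at most $2$ in the coordinates of the preceding layer. By~\eqref{eq:polar}, $r-\tfrac14p^2=xy-\beta z$, so the output is~\eqref{eq:lorenz}.
\end{proof}

\end{document}
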